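# BEST MIXED POISSON APPROXIMATION OF THE NUMBER OF DISTINCT OBSERVATIONS FROM A MIXTURE OF DIRICHLET PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K_n$ count the distinct values in a sample of size $n$ from a Dirichlet process whose total mass has a fixed distribution $\gamma$. Under moment conditions, Yamato (2012) approximated $K_n$ by a mixed Poisson variable with total variation error $O(1/\log n)$. We ask how small the error can be made when all mixed Poisson distributions are allowed. His three examples of $\gamma$ are the triangular distribution, the gamma distribution with shape greater than one, and the Rayleigh distribution. For these, the least error for $K_n$ has the order of a power of $1/\log n$, which we determine. For $K_n-1$ it is $\exp\{-\Theta((\log n)^{1/3})\}$, $\exp\{-\Theta(n)\}$ and $\exp\{-\Theta(n\log n)\}$, respectively, and no $\gamma$ gives an exponent of larger order than $n\log n$. In the last two cases, for large $n$, a mixed Poisson distribution reproduces $P(K_n-1=k)$ exactly for all $k$ up to a constant multiple of $n$.

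*Key Words and Phrases:* Ewens sampling formula, Markov's inequality for polynomials, mixed Poisson distribution, mixture of Dirichlet processes, truncated moment problem.

## 1. Introduction

Let $\theta$ be a positive random variable with distribution $\gamma$. Given $\theta$, take a sample of size $n$ from a random distribution having the Dirichlet process $\mathcal D(\theta G_0)$, where $G_0$ is continuous, and let $K_n$ be the number of distinct observations. Given $\theta$, we may write $K_n=\xi_0+\cdots+\xi_{n-1}$, where the $\xi_j$ are independent Bernoulli variables with means $p_j=\theta/(\theta+j)$. In particular $\xi_0=1$. We put

$$\Pi(z)=\prod_{j=1}^{n-1}\Big(1+\frac zj\Big)=\sum_{k}a_k\frac{z^k}{k!},$$

so that $(n-1)!\,a_k/k!$ is an unsigned Stirling number of the first kind. Then

$$f_k:=P(K_n-1=k)=\frac{a_k}{k!}\,E_\gamma\Big(\frac{\theta^k}{\Pi(\theta)}\Big).\tag{1}$$

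(See Antoniak (1974).) A variable $N$ is *mixed Poisson* if $P(N=k)=E(e^{-\Lambda}\Lambda^k/k!)$ for some random variable $\Lambda\ge0$.

In order to study the convergence of $K_n/\log n$ to $\gamma$, Yamato (2012) first replaces $K_n$ by the mixed Poisson variable with $\Lambda=E(K_n|\theta)$. His inequality (5) bounds the total variation error by $O(1/\log n)$ when $E_\gamma(\theta^{-1})$ and $E_\gamma(\theta^2)$ are finite. It is obtained by averaging a bound for fixed $\theta$, whose order is exact (Barbour and Hall (1984)).

For nonrandom $\theta$ much more is known. (See Hwang (1999) and Tsukuda (2019) for Poisson approximation, and Yamato (2013) and Kabluchko et al. (2016) for Edgeworth expansions.) Higher accuracy can be reached with signed measures (Shorgin (1977), Barbour et al. (2014)). For random $\theta$, mixed Poisson approximations are used in choosing $\gamma$. For gamma $\gamma$, Vicentini and Jermyn (2025) use a negative binomial approximation of $K_n$, and Lee (2026) uses one of $K_n-1$. Zito et al. (2023) obtain a negative binomial limit for priors that vary with the sample size. For a fixed nondegenerate $\gamma$, we know of no mixed Poisson approximation whose error was shown to be smaller than every power of $1/\log n$, and of no lower bound valid for the whole class.

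Our aim is to find the limit of such approximations, by proving upper and lower bounds of matching order for families of $\gamma$ that include the three examples of Yamato (2012).

## 2. Distance of $K_n$ from the mixed Poisson distributions

For a random variable $X$ with values in $\mathbb Z_+=\{0,1,\dots\}$, we put

$$\rho(X)=\inf_N\ \sup_{B\subset\mathbb Z_+}|P(X\in B)-P(N\in B)|,$$

where $N$ runs over all mixed Poisson variables. Throughout, $\gamma$ is fixed, $g$ is its density when there is one, $n$ is sufficiently large, and $t=\log n$. The letters $c,C$ denote positive constants, not depending on $n$, which may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

In the subsection 2.1 we construct an approximation by solving a moment problem (Lemma 2.5). In the subsection 2.2 we get upper bounds for unimodal densities (Lemma 2.7). The subsection 2.3 gives the lower bounds (Lemmas 2.8 and 2.9). Together they prove the following.

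**Proposition 2.1.** *Suppose that $g(\theta)$ is proportional to $\theta^{\alpha-1}\exp(-b\theta^r)$ on $(0,\infty)$, where $\alpha,b>0$ and $r\ge1$. There is $\delta>0$ such that, for every large $n$, some mixed Poisson variable $N_n$ satisfies*

$$P(N_n=k)=P(K_n-1=k)\qquad(0\le k\le\delta n).\tag{2}$$

*Moreover,*

$$-\log\rho(K_n-1)\asymp\begin{cases}n&(r=1),\\ n\log n&(r>1).\end{cases}$$

*For an arbitrary distribution $\gamma$ on $(0,\infty)$, we have $\rho(K_n-1)\ge\exp(-n\log n-Cn)$.*

**Proposition 2.2.** *Suppose that $g$ is bounded and unimodal, and that $E_\gamma(\theta^2)<\infty$.*

(i) *We have $\rho(K_n-1)\le\exp\{-c(\log n)^{1/3}\}$.*

(ii) *If $g$ vanishes beyond a finite point $\theta_*$ and $g(\theta)\asymp(\theta_*-\theta)^{\beta-1}$ as $\theta\uparrow\theta_*$, where $\beta\ge1$, then $-\log\rho(K_n-1)\asymp(\log n)^{1/3}$.*

(iii) *If $g(\theta)\asymp\theta^{\alpha-1}$ as $\theta\downarrow0$, where $\alpha\ge1$, then $\rho(K_n)\asymp(\log n)^{-\alpha}$.*

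### 2.1. $K_n$ and generalized gamma distribution

In this subsection $g$ is as in Proposition 2.1. For a mixed Poisson variable $N$, the numbers $k!P(N=k)$ are the moments of a measure on $[0,\infty)$. We shall show that the same is true of $k!f_k$ for $k\le\delta n$.

#### 2.1.1. Stirling numbers and a contour integral

For $u>0$, let $\mathcal C(u)$ be the polygonal path from $-\infty-i\pi$ through $u-i\pi$ and $u+i\pi$ to $-\infty+i\pi$. The only zero of $1-e^{-v}$ which it encloses is $0$. Substituting $x=1-e^{-v}$, we see that the residue of $e^{sv}(1-e^{-v})^{-n}$ there is the coefficient of $x^{n-1}$ in $(1-x)^{-s-1}$, namely $\Pi(s)$. Hence, for $s\ge0$,

$$\Pi(s)=\frac1{2\pi i}\int_{\mathcal C(u)}\frac{e^{sv}\,dv}{(1-e^{-v})^n},\qquad a_k=\frac1{2\pi i}\int_{\mathcal C(u)}\frac{v^k\,dv}{(1-e^{-v})^n}.\tag{3}$$

Let $A\ge\pi$ be a large constant, such that $r|\arg v|\le\pi/3$ whenever $\operatorname{Re}v\ge A$ and $|\operatorname{Im}v|\le\pi$. Until $A$ is fixed, the other constants do not depend on it. For $u>A$, let $\mathcal C_A(u)$ be the part of $\mathcal C(u)$ with $\operatorname{Re}v\ge A$. For $y\ge0$ we put

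$$G(v)=v^{-\alpha}\exp(-yv^{-r}),\qquad I(y)=\frac1{2\pi i}\int_{\mathcal C_A(u)}\frac{G(v)\,dv}{(1-e^{-v})^n}.$$

The number $I(y)$ is real and does not depend on $u$. We show that it is positive for $y\le\varepsilon_0n$, where $\varepsilon_0=e^{-2A}/(2r)$, by a saddle point comparison with (3). (For the saddle point method for Stirling numbers, see Moser and Wyman (1958).)

Let $0\le y\le\varepsilon_0n$. By the intermediate value theorem, there is $u\in[2A,\log(n+1)]$ such that

$$w:=\frac n{e^u-1}=1+s,\qquad\text{where } s=ryu^{-r-1}.$$

We have $1\le w\le n/4$, $e^u=1+n/w$ and $ne^{-u}\ge w/2$. Put $B=(1-e^{-u})^{-n}=(1+w/n)^n$. Stirling's formula gives

$$e^{-su}\Pi(s)=\frac{e^{-su}\,\Gamma(n+w)}{(n+s)\Gamma(n)\Gamma(w)}\asymp\frac B{\sqrt w}.\tag{4}$$

Write $\zeta=v-u$. On the vertical side, where $\zeta=i\tau$, we have

$$|1-e^{-v}|^2=(1-e^{-u})^2+4e^{-u}\sin^2\frac\tau2\ge(1-e^{-u})^2\Big(1+\frac{4w\tau^2}{\pi^2n}\Big),$$

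so that $|1-e^{-v}|^{-n}\le B\exp(-w\tau^2/\pi^2)$. On the horizontal sides, where $\zeta=-x\pm i\pi$, we have

$$|1-e^{-v}|^{-n}=(1+e^{x-u})^{-n}\le\exp(-we^x/4)\qquad(0\le x\le u).\tag{5}$$

First consider the part of the path with $\operatorname{Re}v\ge u/2$. Since $x^2+\pi^2\le10e^x$, the last two bounds give $|1-e^{-v}|^{-n}\le B\exp(-w|\zeta|^2/40)$ there. By Taylor's formula,

$$\frac{G(v)}{G(u)}=e^{s\zeta+\chi},\qquad|\chi|\le\frac{C(|\zeta|+s|\zeta|^2)}u\le\frac{C(1+w|\zeta|^2)}A .$$

As $|e^{s\zeta}|\le1$, for large $A$ we get $|G(v)/G(u)-e^{s\zeta}|\le CA^{-1}\exp(w|\zeta|^2/100)$. So replacing $G(v)/G(u)$ by $e^{s\zeta}$ changes the integral over this part by at most $CB/(A\sqrt w)$.

On the remaining parts we have $x>u/2\ge A$. On $\mathcal C_A(u)$ we use $|G(v)|\le1$ and

$$1/G(u)=u^\alpha e^{su/r}\le e^{2(\alpha+1)wx}.$$

By (5), the integrand of $I(y)/G(u)$ is then at most $e^{-wx}$ in modulus, if $A$ is large. The integrand of $e^{-su}\Pi(s)$ is at most $e^{-sx}/(ne^{x-u})\le2e^{-wx}$ in modulus. These parts therefore contribute at most $Ce^{-A}/w$. Altogether,

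$$\Big|\frac{I(y)}{G(u)}-e^{-su}\Pi(s)\Big|\le\frac{CB}{A\sqrt w}.$$

By (4), we can now fix $A$ so that $I(y)\ge cG(u)/\sqrt w\ge e^{-y}/n$.

Next let $\varepsilon>0$ be arbitrary and $y\ge\varepsilon n$. This time take for $u$ a constant so large that $2e^{-u}\le\varepsilon(2u)^{-r}/4$. On $\mathcal C_A(u)$ we have $\operatorname{Re}v^{-r}\ge(2u)^{-r}/2$ and $|1-e^{-v}|^{-n}\le\exp(2ne^{-u})$. The integrand of $I(y)$ is thus at most $\exp\{-y(2u)^{-r}/4\}$ in modulus. We have proved the following.

**Lemma 2.3.** *We have $I(y)\ge e^{-y}/n$ for $0\le y\le\varepsilon_0n$. For each $\varepsilon>0$, there are $c,C$ such that $|I(y)|\le Ce^{-cy}$ for $y\ge\varepsilon n$.*

#### 2.1.2. Stirling numbers and moments

Define a linear functional $\mathcal M$ on polynomials by

$$\mathcal M(x^k)=\mu_k:=\frac{a_k}r\,\Gamma\Big(\frac{k+\alpha}r\Big).$$

For $v\in\mathcal C_A(u)$ we have $\int_0^\infty x^{k+\alpha-1}\exp(-x^rv^{-r})\,dx=v^{k+\alpha}\Gamma((k+\alpha)/r)/r$. By (3) and Fubini's theorem,

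$$\mu_k=\int_0^\infty x^{k+\alpha-1}I(x^r)\,dx+e_k,\tag{6}$$

where $e_k$ is the contribution of the two half-lines $v=x\pm i\pi$, $x\le A$. On these, $|v|\le C(1+e^{-x})$ and $1-e^{-v}=1+e^{-x}\ge1+e^{-A}$. Hence

$$|e_k|\le C^{k+1}n^{k/r}e^{-cn}\qquad(k\le n/2).\tag{7}$$

Fix $\eta>0$ with $\eta^r\le\varepsilon_0$. Let $Q(x)=\widetilde Q(x/n^{1/r})$ be a nonzero polynomial of degree at most $\delta n$ which is nonnegative on $[0,\eta n^{1/r}]$. Normalize it so that the absolute values of the coefficients of $\widetilde Q$ sum to $1$. Then $|Q(x)|\le\max(1,x^r/n)^{\delta n}\le\exp(\delta x^r)$ for $x\ge0$. By (6), (7) and Lemma 2.3, there is $c_1>0$ such that, for all sufficiently small $\delta$,

$$\mathcal M(Q)\ge\frac1n\int_0^{\eta n^{1/r}}Q(x)x^{\alpha-1}e^{-x^r}dx-Ce^{-c_1n}.$$

Choose $0<\tau\le\eta/2$ with $(2\tau)^r\le c_1/3$. Expanding $\widetilde Q$ in the Legendre polynomials of $[\tau,2\tau]$, whose coefficients grow at most exponentially with the degree, we get $\int_\tau^{2\tau}\widetilde Q\ge C_\tau^{-\delta n-1}$, where $C_\tau$ depends only on $\tau$. Therefore

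$$\mathcal M(Q)\ge cn^{-1}e^{-c_1n/3}C_\tau^{-\delta n}-Ce^{-c_1n}.$$

This is positive for large $n$ if $\delta\log C_\tau\le c_1/3$. The conclusion for small $\eta$ implies it for larger $\eta$, so we obtain the following.

**Lemma 2.4.** *For each $\eta>0$ there is $\delta(\eta)\in(0,1/2]$ such that, for large $n$, $\mathcal M(Q)>0$ for every nonzero polynomial $Q$ of degree at most $\delta(\eta)n$ which is nonnegative on $[0,\eta n^{1/r}]$.*

#### 2.1.3. $K_n-1$ and $N_n$

The function $1/\Pi$ is completely monotone. Since $r\ge1$, so is $x\mapsto1/\Pi(x^{1/r})$ (Feller (1971), Section XIII.4). Hence $1/\Pi(\theta)=E\exp(-Y\theta^r)$ for a random variable $Y\ge0$. (For $r=1$ this is essentially the auxiliary variable of Escobar and West (1995).) The support of $Y$ is infinite, because $1/\Pi$ decays like a power. Inserting this representation in (1) and integrating over $\theta$, we get

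$$k!f_k=\mu_k\int z^k\,\omega(dz).\tag{8}$$

Here $\omega$ is a constant multiple of the distribution of $(b+Y)^{-1/r}$ weighted by $z^\alpha$. It is a finite measure on $[0,b^{-1/r}]$ with infinite support.

We also need a lower bound for $f_k$. Restrict (1) to $n^{1/r}\le\theta\le2n^{1/r}$, an event of probability at least $e^{-Cn}$. Since $a_k/k!\ge n^{-k}$ and $\Pi(2n)=\binom{3n-1}{n-1}\le8^n$, we get

$$f_k\ge e^{-Cn}\,n^{k(1/r-1)}\qquad(0\le k\le n-1).\tag{9}$$

Let $\eta$ be a small constant, and put

$$M=\lfloor\delta(1)n\rfloor,\qquad m=\lfloor\min\{\delta(\eta),\delta(1)\}\,n/2\rfloor .$$

By Lemma 2.4, $\mathcal M(Q_1Q_2)$ is an inner product on the polynomials of degree at most $m$. So $\mathcal M$ has a Gauss quadrature, that is, a positive measure $\nu_0$ with $m$ real atoms $x_i$ whose moments of order $k<2m$ are $\mu_k$ (Chihara (1978), Chapter I). It has two further properties.

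First, if $Q_i$ is the Lagrange basis polynomial of the node $x_i$, then $x_i=\mathcal M(xQ_i^2)/\mathcal M(Q_i^2)$. So $0<x_i<\eta n^{1/r}$ by Lemma 2.4.

Second, let $2m\le k\le M$. Subtract from $x^k$ its Hermite interpolant of degree less than $2m$ with double nodes $x_i$. The difference is nonnegative on $[0,\infty)$, because the $2m$-th derivative of $x^k$ is. Lemma 2.4 with $\eta=1$ gives $\int x^kd\nu_0\le\mu_k$.

Let $\nu$ be the image of $\nu_0\otimes\omega$ under $(x,z)\mapsto xz$, and put $q_k=\int\lambda^k\,\nu(d\lambda)/k!$. By (8), $q_k=f_k$ for $k<2m$, and $q_k\le f_k$ for $k\le M$. The measure $\nu$ has mass $f_0\le1$ and is carried by $[0,\eta(n/b)^{1/r}]$. So, for small $\eta$,

$$\sum_{k\ge M}q_k\le\sum_{k\ge M}\Big(\frac{e\eta(n/b)^{1/r}}M\Big)^k\le2\big(C\eta\,n^{1/r-1}\big)^M,$$

where $C$ does not depend on $\eta$. By (9), we can fix $\eta$ so that this is less than $f_M$. Then $\int e^\lambda d\nu=\sum_k q_k<1$.

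It remains to add the missing mass without changing the moments of order less than $2m$. The support of $\nu$ is compact and infinite. Hence, for each $L>0$, there is a polynomial $\kappa_L$ of degree less than $2m$ with $\int Q\kappa_L\,d\nu=Q(L)$ whenever $\deg Q<2m$. Its coefficients are polynomials in $L$. With $\mathrm D_L$ the unit mass at $L$, put

$$\nu_\varepsilon=(1-\varepsilon e^{-L}\kappa_L)\,\nu+\varepsilon e^{-L}\mathrm D_L\qquad(0<\varepsilon\le1).$$

For fixed $n$ and large $L$, all these measures are positive, and their moments of order less than $2m$ are those of $\nu$. The integral $\int e^\lambda d\nu_\varepsilon$ is less than $1$ for small $\varepsilon$ and at least $1$ for $\varepsilon=1$. So $e^\lambda\nu_\varepsilon(d\lambda)$ is a probability distribution for some $\varepsilon$. The mixed Poisson variable $N_n$ with this mixing distribution satisfies $P(N_n=k)=f_k$ for $k<2m$. In particular,

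$$\rho(K_n-1)\le P(K_n-1\ge2m).$$

If $r>1$, then $a_k\le(1+t)^k$ gives $f_k\le(1+t)^kE_\gamma(\theta^k)/k!\le(Ct\,k^{1/r-1})^k$. So the last probability is at most $e^{-cn\log n}$.

If $r=1$, choose a constant $\varepsilon>0$ with $\varepsilon n\log(1+1/\varepsilon)\le m$. For $\theta\le\varepsilon n$ we have $E(K_n-1|\theta)\le m$. By Hoeffding's inequality, the probability is at most $e^{-2m^2/n}+P(\theta>\varepsilon n)\le e^{-cn}$. This proves the following.

**Lemma 2.5.** *For $g$ as in Proposition 2.1, (2) holds for some $\delta>0$. We have $\rho(K_n-1)\le e^{-cn}$ if $r=1$, and $\rho(K_n-1)\le e^{-cn\log n}$ if $r>1$.*

### 2.2. $K_n$ and unimodal distribution

#### 2.2.1. Bernoulli sums and polynomials

For $h:\mathbb Z_+\to[-1,1]$, put $H(x)=\sum_kh(k)e^{-x}x^k/k!$. We call $h$ *admissible* if $H\ge0$ on $[0,\infty)$. The mixed Poisson distributions form a convex subset of $\ell^1$. By the Hahn–Banach theorem, $\rho(X)$ is the supremum of $\inf_{x\ge0}H(x)-Eh(X)$ over $|h|\le1/2$. Subtracting $\inf H$ from $h$, we get

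$$\rho(X)\le\sup\{-Eh(X):h\text{ admissible}\}.\tag{10}$$

Let $S$ be a finite sum of independent Bernoulli variables with means $p_j$. Let $\lambda=\sum p_j$ and $\sum p_j^2\le\sigma^2$, and put

$$R(z)=\prod_j(1+p_jz)e^{-p_jz}=\sum_{l\ge0}R_lz^l,\qquad R_0=1 .$$

Then $E(1+z)^S=R(z)e^{\lambda z}$ and $|R(z)|\le\exp(\sigma^2|z|^2/2)$. The first relation gives the Charlier expansion, and the second bounds its coefficients by Cauchy's inequality:

$$Eh(S)=\sum_{l\ge0}R_lH^{(l)}(\lambda),\qquad|R_l|\le(e\sigma^2/l)^{l/2}\le(2\sigma)^l\quad(l\ge1).\tag{11}$$

We also have

$$|H^{(l)}(x)|\le\min\{2^l,\ (l!/x^l)^{1/2}\}\qquad(x>0).\tag{12}$$

The first bound holds because $H^{(l)}(x)$ is the Poisson mean of the $l$-th difference of $h$. The second follows from the Cauchy–Schwarz inequality and the norm of the $l$-th Charlier polynomial. (For these standard facts, see Shorgin (1977) and Zacharovas and Hwang (2010).)

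Now let the $p_j$ be random, with $\sum p_j^2\le\sigma^2$ for a nonrandom $\sigma$. Suppose that $\lambda$ is carried by $J=[x_0,x_0+\ell]$ and has there a density between $1/(40\ell)$ and $40/\ell$. Suppose also that an integer $d\ge1$ satisfies

$$C_0\,\sigma d^2\le\ell\le T/11,\qquad\text{where } T=\max(d,\sqrt{dx_0})\tag{13}$$

and $C_0\ge4$ is a large absolute constant. We approximate $H$ by a polynomial on $J$. (Intervals of this length are familiar from local moment matching; see Han et al. (2018) and Shen and Wu (2022).)

By (12), $|H^{(l)}|\le(2\sqrt{ld}/T)^l$ on $J$ for $l\ge d$. So $|R_lH^{(l)}(\lambda)|\le2^{-l}$ for $l\ge d$. Let $Q_0$ be the Taylor polynomial of $H$ at $x_0$ of degree $d-1$. For $l<d$ we have, on $J$,

$$|H^{(l)}-Q_0^{(l)}|\le\Big(\frac{2d}T\Big)^d\frac{\ell^{d-l}}{(d-l)!}\le\Big(\frac{2e\ell}T\Big)^d\Big(\frac d\ell\Big)^l\le2^{-d}\Big(\frac d\ell\Big)^l .$$

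If $h$ is admissible, then $Q=Q_0+2^{-d}$ is nonnegative on $J$, and (11) gives

$$Eh(S)\ge E\Big\{Q(\lambda)-\sum_{l\ge1}(2\sigma)^l|Q^{(l)}(\lambda)|\Big\}-5\cdot2^{-d}.$$

Markov's inequality in $L^1$ (Hille et al. (1937)) states that $\int_J|Q'|\le C_Md^2\ell^{-1}\int_J|Q|$ for all polynomials of degree at most $d$, with an absolute constant $C_M$. Hence the expectation on the right is at least

$$\Big\{\frac1{40}-40\sum_{l\ge1}\Big(\frac{2C_M}{C_0}\Big)^l\Big\}\frac1\ell\int_JQ,$$

which is nonnegative for large $C_0$. This gives the following.

**Lemma 2.6.** *Under the above assumptions on $\lambda$ and (13), $Eh(S)\ge-5\cdot2^{-d}$ for every admissible $h$.*

#### 2.2.2. $K_n$ and short intervals

Let $g$ be as in Proposition 2.2, and put $\lambda(\theta)=E(K_n-1|\theta)$. Then $\lambda'(\theta)=\sum_{j=1}^{n-1}j/(\theta+j)^2$, and

$$\frac t{10}\le\lambda'(\theta)\le2t,\qquad\sum_{j\ge1}p_j^2\le\theta\le\frac{10\lambda(\theta)}t\qquad(0<\theta\le\sqrt n).\tag{14}$$

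The event $\theta>\sqrt n$ has probability $O(1/n)$, and we discard it.

Let $2y_0$ be the essential supremum of $g$. We have

$$g=\int_0^{y_0}\frac g{\min(g,y_0)}\,1_{\{g>y\}}\,dy .$$

The quotient lies between $1$ and $2$ almost everywhere on $\{g>0\}$. The sets $\{g>y\}$ are intervals, and all of them contain the nondegenerate interval $\{g>y_0\}$. By (14), the distribution of $\lambda(\theta)$ is therefore a mixture of distributions on intervals which start below $Ct$ and have length at least $ct$, and on each of which the density varies by a factor of at most $40$.

First let $S=K_n-1$ and $d=\lfloor\varepsilon t^{1/3}\rfloor$, with $\varepsilon$ a small constant. Cut each interval, from the left, into pieces $[x_0,x_0+T/33]$ with $T$ as in (13), and join what is left over to the last piece. The first piece fits, since there $T=o(t)$. From one cut to the next, $T$ at most doubles. So every piece has length $\ell\in[T/33,T/11]$.

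On a piece we have $\lambda\le2T^2/d$, so by (14) we may take $\sigma^2=20T^2/(dt)$. Then $\sigma d^2\le C\varepsilon^{3/2}\ell$, and (13) holds for small $\varepsilon$. Averaging Lemma 2.6 over the pieces and using (10), we get

$$\rho(K_n-1)\le5\cdot2^{-d}+O(1/n).$$

Next let $S=K_n$, for which $\lambda=1+\lambda(\theta)$ and $\sum_{j\ge0}p_j^2\le1+\theta$. Where $\lambda<\varepsilon^{-3}$, we use only $h\ge-1$. We cut the rest in the same way, but with

$$d=\lfloor\varepsilon\min(x_0,t)^{1/3}\rfloor\ge1$$

on the piece starting at $x_0$. Now $T=\sqrt{dx_0}$, and again $T$ at most doubles from one cut to the next. On a piece $\lambda\le2x_0$, so we may take $\sigma^2=21x_0/\min(x_0,t)$. Once more $\sigma d^2\le C\varepsilon^{3/2}\ell$, and Lemma 2.6 applies. Since $\lambda\ge\theta t/10$, we arrive at the following.

**Lemma 2.7.** *If $g$ is bounded and unimodal and $E_\gamma(\theta^2)<\infty$, then*

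$$\rho(K_n-1)\le\exp(-ct^{1/3}),\qquad\rho(K_n)\le CE_\gamma\exp\{-c(t\min(\theta,1))^{1/3}\}.$$

*In particular, $\rho(K_n)\le Ct^{-\alpha}$ if $g(\theta)=O(\theta^{\alpha-1})$ as $\theta\downarrow0$.*

### 2.3. $K_n$, endpoints and lower bounds

#### 2.3.1. $K_n$ and its extreme values

Let $q_k$ be mixed Poisson probabilities at distance $\Delta$ from the distribution of $K_n-1$. Since $f_n=0$, we have $q_n\le\Delta$. Hölder's inequality gives $(n-1)!\,q_{n-1}\le(n!\,q_n)^{1-1/n}$, so that $q_{n-1}\le e\Delta^{1-1/n}$. Hence

$$f_{n-1}\le\Delta+e\Delta^{1-1/n}\le4\Delta^{1-1/n}.$$

For arbitrary $\gamma$, take $\theta_0\in(0,1]$ with $P(\theta\ge\theta_0)\ge1/2$. Then $f_{n-1}=E_\gamma\prod_jp_j\ge\frac12(\theta_0/n)^{n-1}$. For a gamma distribution, (9) gives $f_{n-1}\ge e^{-Cn}$.

Now let $q_k$ be at distance $\Delta$ from the distribution of $K_n$, and suppose that $g(\theta)\asymp\theta^{\alpha-1}$ near $0$. We have $\Pi(\theta)\le e^{2t\theta}$ for all $\theta>0$. Also $\Pi(\theta)\ge e^{t\theta}$ for $\theta\le1$, and $\Pi(\theta)\ge\theta n/2$ for $\theta\ge1$. So (1) gives $P(K_n=1)\ge ct^{-\alpha}$ and $P(K_n=2)\le Ct^{-\alpha}$. Since $q_0\le\Delta$ and $q_1^2\le2q_0q_2$, we get

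$$ct^{-\alpha}\le\Delta+\sqrt{2\Delta(Ct^{-\alpha}+\Delta)}.$$

These inequalities yield the following.

**Lemma 2.8.** *For every $\gamma$, $\rho(K_n-1)\ge\exp(-n\log n-Cn)$. For a gamma distribution, $\rho(K_n-1)\ge e^{-Cn}$. If $g(\theta)\asymp\theta^{\alpha-1}$ as $\theta\downarrow0$, then $\rho(K_n)\ge ct^{-\alpha}$.*

#### 2.3.2. $K_n$ and the endpoint of $\gamma$

Let $g$ be as in Proposition 2.2 (ii). Put $S=K_n-1$, $\lambda_*=\lambda(\theta_*)$ and $X=\lambda(\theta)-\lambda_*\le0$. We construct a nonnegative test function which detects, near $\lambda_*$, that the conditional variance of $S$ is smaller than its conditional mean.

By (14), there are $c_2,C_2>0$ such that the density of $X$ is at most $C_2t^{-\beta}|x|^{\beta-1}$ everywhere, and at least $c_2t^{-\beta}|x|^{\beta-1}$ on $(-ct,0)$. For a real function $\psi$ with positive and negative parts $\psi^\pm$, put

$$\mathcal J(\psi)=\int_{-\infty}^0\{C_2\psi^+(x)-c_2\psi^-(x)\}\,|x|^{\beta-1}dx .$$

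Let $R^\theta$ be the function $R$ which belongs to $S$ given $\theta$. As $n\to\infty$ and $\theta\uparrow\theta_*$, it converges locally uniformly to

$$R^*(z)=\prod_{j\ge1}(1+p_j^*z)e^{-p_j^*z},\qquad p_j^*=\frac{\theta_*}{\theta_*+j}.$$

The coefficients of all these functions satisfy (11) with $\sigma^2=\theta_*$. For an entire function $F$, write $R(\partial)F=\sum_lR_lF^{(l)}$. Cauchy's inequality on the circle of radius $2\sqrt{e\theta_*l}$ gives

$$|R_lF^{(l)}(x)|\le\Big(\frac{\sqrt e}2\Big)^l\sup_{\zeta\in\mathbb C}|F(x+\zeta)|\exp\Big(-\frac{|\zeta|^2}{8e\theta_*}\Big).\tag{15}$$

We start from an exponential test function. For $s>0$, put $x_s=(\log R^*)'(s)$ and $\Psi_\infty(x)=(x-x_s)^2e^{sx}$. Differentiating the identity $R^*(\partial)e^{sx}=R^*(s)e^{sx}$ twice in $s$, we find

$$R^*(\partial)\Psi_\infty(x)=R^*(s)e^{sx}(x^2-V_s),\qquad V_s=\sum_{j\ge1}\Big(\frac{p_j^*}{1+p_j^*s}\Big)^2 .$$

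We have $s^2V_s\to\infty$ as $s\to\infty$. The substitution $x=-z/s$ then shows that $\mathcal J(R^*(\partial)\Psi_\infty)<0$ for large $s$. Fix such an $s$.

Next we replace $e^{sx}$ by a function of slower growth. The entire function $\phi(z)=\sinh\sqrt z/\sqrt z$ satisfies

$$|\phi(x+\zeta)|\le(1+|x|/3)^{-1/2}e^{C|\zeta|}\qquad(x\le0,\ \zeta\in\mathbb C).\tag{16}$$

For $\zeta=0$, this is the elementary inequality $\sin^2y\le y^2/(1+y^2/3)$. In general $|\operatorname{Re}\sqrt{x+\zeta}|\le\sqrt{|\zeta|}$, whence $|\phi(x+\zeta)|\le C(1+|x|)^{-1/2}e^{|\zeta|}$. This proves (16) for $|\zeta|\ge1$. For $|\zeta|\le1$, Schwarz's lemma gives $|\phi(x+\zeta)-\phi(x)|\le C|\zeta|(1+|x|)^{-1/2}$, which proves the rest.

For integers $m\ge\beta+3$, put

$$\Psi_m(z)=(z-x_s)^2\,\phi(3sz/m)^{2m}.$$

These functions are nonnegative on $\mathbb R$ and converge locally uniformly to $\Psi_\infty$. Since $(1+s|x|/m)^{-m}$ decreases in $m$, (16) gives

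$$|\Psi_m(x+\zeta)|\le C(1+|x|)^{-\beta-1}e^{C|\zeta|}\qquad(x\le0),\tag{17}$$

uniformly in $m$. By (15), (17) and dominated convergence, we can fix $m$ so that $\Psi=\Psi_m$ satisfies $\mathcal J(R^*(\partial)\Psi)<0$. This function does not depend on $n$, and $|\Psi(z)|\le C\exp(C\sqrt{|z|})$ on $\mathbb C$.

Finally, put $D=72\theta_*$ and $F(z)=\Psi(z)\exp\{-z^2/(Dt)\}$. By (17), for large $n$ and $x\le0$, the supremum in (15) is at most $C(1+|x|)^{-\beta-1}$. For a fixed value $x$ of $X$, the corresponding $\theta$ tends to $\theta_*$, and so $R^\theta(\partial)F(x)\to R^*(\partial)\Psi(x)$. By dominated convergence,

$$\limsup_{n\to\infty}\,t^\beta E_\gamma\{R^\theta(\partial)F(X)\}\le\mathcal J(R^*(\partial)\Psi)<0.\tag{18}$$

Write $F(x)=\int\widehat F(y)e^{ixy}dy$. In the integral defining $\widehat F(y)$, move the path to $\operatorname{Im}z=-Dty/2$. There $|F(z)e^{-izy}|=|\Psi(z)|\exp\{-|z|^2/(Dt)\}$. Since $C\sqrt{|z|}\le C't^{1/3}+|z|^2/(2Dt)$, we get

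$$|\widehat F(y)|\le\exp(Ct^{1/3}-9\theta_*ty^2).\tag{19}$$

Now let $N$ be mixed Poisson, with mixing variable $\Lambda$, at distance $\Delta$ from $S$. Put $L=2\theta_*t\ge\lambda_*$. We have $P(S\ge4L)\le e^{-4L}Ee^S\le e^{-2L}$, while $P(N\ge4L|\Lambda)\ge1/2$ if $\Lambda>8L$. So $P(\Lambda>8L)\le2(\Delta+e^{-2L})$. The mixed Poisson variable $N'$ with mixing variable $\Lambda'=\min(\Lambda,8L)$ is therefore at distance

$$\Delta'\le3\Delta+2e^{-2L}$$

from $S$. By the Cauchy–Schwarz inequality,

$$|E(1+iy)^S-E(1+iy)^{N'}|\le\sqrt{2\Delta'}\,\{E(1+y^2)^S+E(1+y^2)^{N'}\}^{1/2}\le2\sqrt{\Delta'}\,e^{8\theta_*ty^2}.\tag{20}$$

Integrate each of the two expectations on the left against $\widehat F(y)e^{-i\lambda_*y}dy$. The first gives $E_\gamma\{R^\theta(\partial)F(X)\}$, which is at most $-ct^{-\beta}$ by (18). The second gives $EF(\Lambda'-\lambda_*)\ge0$. By (19) and (20),

$$ct^{-\beta}\le\sqrt{\Delta'}\exp(Ct^{1/3}).$$

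The term $e^{-2L}=n^{-4\theta_*}$ is negligible in comparison, and we conclude the following.

**Lemma 2.9.** *Under the assumptions of Proposition 2.2 (ii), $\rho(K_n-1)\ge\exp(-Ct^{1/3})$.*

Lemmas 2.5 and 2.8 give Proposition 2.1. Lemmas 2.7, 2.8 and 2.9 give Proposition 2.2.

We close with the three examples of Yamato (2012). His bound is $O(1/\log n)$ for each of them.

| $\gamma$ | order of $\rho(K_n)$ | order of $-\log\rho(K_n-1)$ |
|---|---|---|
| (I) Rayleigh ($\alpha=r=2$) | $(\log n)^{-2}$ | $n\log n$ |
| (II) gamma with shape $\alpha>1$ | $(\log n)^{-\alpha}$ | $n$ |
| (III) triangular on $(0,\theta_*)$ with interior mode ($\alpha=\beta=2$) | $(\log n)^{-2}$ | $(\log n)^{1/3}$ |

Letting $\alpha\downarrow1$ in (II) shows that, under his assumptions, the exponent $1$ in the bound $O(1/\log n)$ for $K_n$ cannot be increased, whichever mixed Poisson distribution is used. In all three examples the obstacle is the first observation, which is always new. Once it is subtracted, the least error is smaller than every power of $1/\log n$.

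Our bounds for $K_n-1$ determine the order of the exponent, but not its constant. The exact order for heavier tails, such as $r<1$ in Proposition 2.1, is also left open.
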